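# Exact Distributed Model Predictive Control With Small Memory in Polynomially Many Rounds of Time-Varying Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article concerns distributed model predictive control (DMPC) of $M$ decoupled linear subsystems with quadratic costs, polytopic local constraints, and linear global constraints, over a $B$-strongly connected sequence of directed graphs. For this problem, the push-sum dual gradient algorithm of Jin, Li, Yan, and Cao converges asymptotically. We give a deterministic algorithm that stops with the exact optimal inputs and an exact optimal multiplier, or reports infeasibility. The number of communication rounds is at most $B$ times a polynomial in $M$, the number of coupling constraints, and the size of a local problem. This bound does not depend on the state or on any numerical data. The number of reals stored by a subsystem is polynomial in the last two quantities and in $\log M$. No Slater condition, step size, or out-degree information is used. The subsystems must know their labels and compute exactly with real numbers, including square roots and exponentials. The polynomial has high degree, and the local work is exponential in the local size and the number of coupling constraints, so the result is a complexity guarantee rather than a practical solver.**

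***Index Terms*—Distributed model predictive control (DMPC), finite termination, global constraints, round complexity, time-varying directed graphs.**

## I. Introduction

Model predictive control (MPC) of a constrained linear system solves a quadratic program at every sampling instant. When the plant consists of many subsystems sharing a few resources, distributed MPC (DMPC) aims to solve this program without storing it in one place. Only finitely many messages fit into a sampling period, so it matters what can be guaranteed after a number of rounds fixed in advance.

For decoupled systems with global constraints, Wang and Ong [1] solved the dual problem over a fixed undirected graph. Jin, Li, Yan, and Cao [2] treated time-varying directed graphs by the push-sum dual gradient (PSDG) algorithm. Their main result [2, Th. 1] states that the primal and dual iterates converge under diminishing step sizes. Later work has supplied rates. Wang, Ren, and Zheng [3] report R-linear convergence over a fixed digraph with delays. Kim and Ahn [4] obtain an $O(1/k)$ dual rate over time-varying digraphs with doubly stochastic weights. Yuan and Xiao [5] obtain a linear rate for augmented Lagrangian tracking under conditions that cover polyhedral constraints. The constants in these rates depend on the data, and the optimum is guaranteed only in the limit.

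Exact methods also exist. The distributed active set method of [6] terminates finitely, but we know of no polynomial bound on its iterations. Constraints consensus [7] terminates on time-varying digraphs, but for the present problem its bases can grow linearly with $M$. Multidimensional search gives data-independent bounds for separable quadratic programs [8] and block-structured linear programs [9]. These bounds are exponential in the number $q$ of coupling constraints. For instance, [9] uses $2^{O(q^2)}(T\log M)^{q+1}$ parallel steps, where $T$ is the cost of a local solve. Recently, linear programming has been shown to be strongly polynomial (see [10] and the work credited there), and Tardos's theorem has been extended to separable quadratic costs [11]. These algorithms have access to the whole instance. A polynomial operation count does not by itself make their working storage fit into $M$ memories of polylogarithmic size, and we do not use them.

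In this article, the asymptotic convergence of [2, Th. 1] is replaced by exact termination in a number of rounds that is polynomial in all dimensions and independent of the data, with local memory polylogarithmic in $M$. To our knowledge, these properties have not been obtained together before, even on a fixed graph. There are two difficulties. 1) The solution may involve many widely separated scales, and a method that only contracts the error needs a data-dependent time to cross them. 2) Even with a linear cost, a basis of the problem has size at least proportional to $M$, so no subsystem can store one.

For the first difficulty, we design the subspace elimination (SE) algorithm. Each subsystem guesses an affine subspace near its optimal input along which it can move freely. The guesses define a simpler problem, whose solution skips all scales at which the guesses remain adequate. A definite fraction of some subsystem's remaining guesses can then be discarded. Alternating such jumps with ordinary descent follows Vavasis and Ye [12] and Végh [13]. The choice of a guess adapts a symmetry argument of Kane, Lovett, Moran, and Zhang [14].

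For the second difficulty, we use a variant of Dantzig–Wolfe decomposition [15] whose master problem has one convexity constraint instead of $M$. Its columns are deviations from trimmed means of the local vertices, and a multiplicative weights potential [16] shows that polynomially many master problems suffice. Each master problem is solved by Clarkson's reweighting method [17], which was used in distributed models in [18]. We make it deterministic by the merge-and-reduce technique [19].

Section II formulates the problem. Section III presents the SE algorithm and the main theorem. Section IV implements its subproblems on the network. Section V treats the closed loop, Section VI gives an example, and Section VII concludes.

Notation: $\mathbb Z^M:=\{1,\dots,M\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|x\|_Q^2:=x^TQx$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. A polytope is a bounded polyhedron. An affine function on $\mathbb R^D$ is identified with its coefficient vector in $\mathbb R^{D+1}$. All constants in $O(\cdot)$ are absolute.

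## II. Problem Formulation and Preliminaries

### A. System Description

As in [2], consider $M\ge2$ subsystems
$$x^i(t+1)=A^ix^i(t)+B^iu^i(t),\qquad i\in\mathbb Z^M, \tag{1}$$
with $u^i(t)\in\mathbb R^{m_i}$, subject to local constraints and $p\ge1$ global constraints:
$$x^i(t)\in\mathcal X^i,\quad u^i(t)\in\mathcal U^i,\quad \sum_{i=1}^M\big(\Psi_x^ix^i(t)+\Psi_u^iu^i(t)\big)\le\mathbf 1_p. \tag{2}$$

*Assumption 1:* Each pair $(A^i,B^i)$ is controllable, and subsystem $i$ measures $x^i(t)$.

*Assumption 2:* $\mathcal X^i$ and $\mathcal U^i$ are polytopes with the origin in their interiors.

Communication takes place in rounds $\tau=0,1,\dots$ over directed graphs $(\mathbb Z^M,\mathcal E(\tau))$. In each round, a subsystem computes locally, sends one packet to its current out-neighbors, and reads its incoming packets one at a time.

*Assumption 3:* For some integer $B\ge1$, the edge set $\bigcup_{\tau=lB}^{(l+1)B-1}\mathcal E(\tau)$ is strongly connected for every integer $l\ge0$.

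### B. Optimization Problem

Fix a horizon $N$ and weights $Q^i,R^i>0$. Let $P^i$ and $K^i$ be the associated Riccati solution and optimal gain. For an input sequence $\boldsymbol u^i$ and its predicted states $x^i_l$, with $x^i_0=x^i$, put
$$J^i(x^i,\boldsymbol u^i):=\sum_{l=0}^{N-1}\big(\|x^i_l\|_{Q^i}^2+\|u^i_l\|_{R^i}^2\big)+\|x^i_N\|^2_{P^i}.$$
The MPC problem of [1], [2] is
$$\textbf{Problem 1:}\quad \min\sum_{i=1}^M J^i(x^i,\boldsymbol u^i)\quad\text{s.t.}\quad \boldsymbol u^i\in\mathcal U_p^i(x^i),\quad \sum_{i=1}^M f^i(x^i,\boldsymbol u^i)\le b(\epsilon). \tag{3}$$
Here $f^i$ stacks the vectors $\Psi_x^ix^i_l+\Psi_u^iu^i_l$ and $b(\epsilon)$ stacks the vectors $(1-(l+1)M\epsilon)\mathbf 1_p$, for $0\le l<N$. The tightening parameter $\epsilon\ge0$ may be zero. The set $\mathcal U_p^i(x^i)$ imposes $x^i_l\in\mathcal X^i$ and $u^i_l\in\mathcal U^i$ for $l<N$, and $x^i_N\in\mathcal X_t^i$. The terminal polytopes $\mathcal X_t^i\subseteq\mathcal X^i$ have the origin in their interiors and satisfy, for all $x^i\in\mathcal X_t^i$,
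$$K^ix^i\in\mathcal U^i,\quad (A^i+B^iK^i)x^i\in\mathcal X_t^i,\quad \sum_{i=1}^M(\Psi_x^i+\Psi_u^iK^i)x^i\le(1-NM\epsilon)\mathbf 1_p. \tag{4}$$

Let the integer $c$ bound the number of scalar inequalities in each $\mathcal U_p^i(x^i)$. Since $\mathcal U^i$ is bounded, $c>d_i:=Nm_i$. Define
$$q:=Np,\qquad n:=Mc,\qquad L:=c+\log_2(Mq).$$

*Assumption 4:* Subsystem $i$ knows its own data, its label $i$, and $M$, $c$, $b(\epsilon)$. It can store and transmit real numbers, and it performs arithmetic, comparisons, square roots, and exponentials exactly.

### C. Dual Form

The dual of Problem 1 is
$$\textbf{Problem 2:}\quad\max_{\lambda\ge0}\ \sum_{i=1}^M\ \min_{\boldsymbol u^i\in\mathcal U_p^i(x^i)}\Big[J^i(x^i,\boldsymbol u^i)+\lambda^T\Big(f^i(x^i,\boldsymbol u^i)-\frac{b(\epsilon)}M\Big)\Big]. \tag{5}$$

Each $J^i$ is a strictly convex quadratic in $\boldsymbol u^i$. A local invertible affine change of variables $\boldsymbol u^i\mapsto v^i\in\mathbb R^{d_i}$ turns it into $\frac12\|v^i\|^2$ plus a constant. With $v=(v^1,\dots,v^M)$, Problem 1 becomes
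$$\min_{v\in\mathcal F}J(v):=\tfrac12\|v\|^2,\qquad \mathcal F:=\Big\{v\in\prod_i\mathcal V^i:\ Fv:=\sum_iF^iv^i\le\bar b\Big\}. \tag{6}$$
Here $\mathcal V^i=\{v^i:s_j(v^i)\ge0,\ j\in\mathcal I^i\}$ is a polytope, the $s_j$ are affine, and $|\mathcal I^i|\le c$. The index sets are disjoint with union $\mathcal I$, and $s_j(v)$ means $s_j(v^i)$ for $j\in\mathcal I^i$. The vector $\bar b$ is $b(\epsilon)$ minus a sum of local vectors.

If $\mathcal F\neq\emptyset$, let $v^*$ be the unique minimizer, and put $\delta(v):=\sqrt{2(J(v)-J(v^*))}$ for $v\in\mathcal F$.

*Lemma 1:* a) $\|v-v^*\|\le\delta(v)$ for all $v\in\mathcal F$.

b) If $\lambda\ge0$ and $\langle v^*,z-v^*\rangle+\lambda^T(Fz-\bar b)\ge0$ for all $z\in\prod_i\mathcal V^i$, then $\lambda$ solves Problem 2.

*Proof:* We have $J(z)-J(v^*)=\langle v^*,z-v^*\rangle+\frac12\|z-v^*\|^2$. The inner product is nonnegative on $\mathcal F$, which gives a). In b), the same identity shows that the dual value at $\lambda$ is at least the optimal primal value. Weak duality completes the proof. ■

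## III. Subspace Elimination Algorithm

### A. Algorithm Description

Apart from sums and maxima of local quantities, the network is only asked to solve problems of the following form:
$$\begin{aligned}\textbf{Problem 3:}\quad\min_{z,\mu}\ &\sum_i\langle\gamma^i,z^i\rangle+\frac12\Big(\sum_i\langle\chi^i,z^i\rangle\Big)^2+\frac12\mu^T\Gamma\mu\\ \text{s.t.}\ &z^i\in\mathcal P^i,\qquad\sum_i\tilde F^iz^i+\Gamma\mu\le\tilde b.\end{aligned} \tag{7}$$
There are at most $q+1$ coupling rows. The symmetric positive semidefinite matrix $\Gamma$ and the vector $\tilde b$ are public, and the other data are local. Each $\mathcal P^i$ is a polytope in at most $2c$ variables, given by at most $c$ equations and at most $4c-1$ inequalities.

Fix the constants
$$\Delta:=c^2,\quad\Lambda:=5n\Delta,\quad\kappa:=1+2^c\Lambda,\quad\Theta:=3n\Delta\kappa,\quad K_0:=2n\lceil\log_2(2n\Theta)\rceil.$$
Note that $K_0=O(nL)$. The algorithm has four ingredients.

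*1) Refinement:* For $v\in\mathcal F$, let $v^+$ be a minimizer in
$$-G(v):=\min_{z\in\mathcal F}\ \langle v,z-v\rangle+\tfrac12\|z-v\|_1^2. \tag{8}$$
The procedure $\mathrm{Refine}(v)$ applies $v\mapsto v^+$ a total of $K_0$ times. It returns the resulting point $v'$ and the radius $r':=\sqrt{2nG(v')}$.

*2) Slack bounds:* Upper bounds $\beta_j$ on $s_j(v^*)$ are obtained by maximizing $s_j$ over
$$\mathcal T(v,r):=\{z\in\mathcal F:\ \langle v,z-v\rangle\le0,\ \|z-v\|_\infty\le r\}. \tag{9}$$

*3) Candidates:* Consider the sets $S\subseteq\mathcal I^i$ for which $\mathcal A_S:=\{z\in\mathbb R^{d_i}:s_j(z)=0,\ j\in S\}$ is nonempty. Write the orthogonal projection onto $\mathcal A_S$ as $z\mapsto\Pi_Sz+o_S$, so that $\Pi_So_S=0$. Put $\sigma_j(S):=\|\Pi_S\nabla s_j\|$.

Subsystem $i$ keeps a level $k^i$ and a radius $\rho^i$. Its candidate set $\mathcal C^i$ consists of all $S$ with
$$\dim\mathcal A_S=k^i,\qquad \Lambda\rho^i\sigma_j(S)\le\beta_j\ \ \forall j\in\mathcal I^i,\qquad\operatorname{dist}(v^i,\mathcal A_S)\le\kappa r. \tag{10}$$
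This set is enumerated when needed and is never stored.

Let $\phi_S:=(1,\Pi_S,o_S)$. A tuple $(S_1,\dots,S_\Delta)$ *covers* $S$ if $\phi_S$ is a linear combination of the $\phi_{S_l}$ with coefficients in $[-1,1]$. A *representative* of $\mathcal C^i$ is a member covered by the largest number of tuples in $(\mathcal C^i)^\Delta$.

*4) Jump:* Given representatives $S^i$, let $\Pi:=\operatorname{diag}(\Pi_{S^i})$, and let $o$ stack the $o_{S^i}$. The jump problem is
$$\begin{aligned}\min_z\ &\hat J(z):=J(z)+\tfrac12\|z-\Pi z-o\|_1^2-\tfrac12\|z-\Pi z-o\|^2\\ \text{s.t.}\ &Fz\le\bar b,\qquad s_j\big(z-\Pi(z-v)\big)\ge3r\sigma_j(S^i)\quad\forall i,\ \forall j\in\mathcal I^i.\end{aligned} \tag{11}$$

---

**Algorithm 1: Subspace Elimination Algorithm.**

1. Find $v\in\mathcal F$. If there is none, report infeasibility and stop.
2. Set $(v,r)\leftarrow\mathrm{Refine}(v)$, and $\beta_j=\infty$, $k^i=0$, $\rho^i=r$ for all $i,j$.
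3. If $r=0$, go to line 9.
4. For each $j\in\mathcal I$, set $\beta_j\leftarrow\min\{\beta_j,\max_{\mathcal T(v,r)}s_j\}$.
5. For each $i$, while $\mathcal C^i=\emptyset$, set $k^i\leftarrow k^i+1$ and $\rho^i\leftarrow r$.
6. Each subsystem picks a representative $S^i$ of $\mathcal C^i$.
7. Solve (11). If this returns a point $\hat z\in\mathcal F$ with $J(\hat z)\le J(v)$, set $v\leftarrow\hat z$.
8. Set $(v,r)\leftarrow\mathrm{Refine}(v)$ and return to line 3.
9. Solve $\min_{z\in\mathcal F}\langle v,z\rangle$. Output the inputs corresponding to $v$ and the multiplier $\lambda$ of this linear program.

---

Subsystem $i$ stores only its own block $v^i$ and the bounds $\beta_j$ with $j\in\mathcal I^i$.

Every network problem above is an instance of Problem 3. For lines 1, 4, and 9 this is immediate, with $\chi^i=0$ and $\Gamma=0$. Line 4 uses the one extra coupling row.

For (11), write $w=z-\Pi z$ and $e=\Pi z$. Then
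$$\hat J(z)=\langle o,w\rangle+\tfrac12\|w-o\|_1^2+\tfrac12\|e\|^2-\tfrac12\|o\|^2.$$
In particular, $\hat J$ is convex. The local constraints involve only $w^i$. They define a polytope, because they imply $w^i+\Pi_{S^i}v^i\in\mathcal V^i$. Among the vectors $e$ in the range of $\Pi$ with a given value of $Fe$, the shortest has the form $\Pi F^T\mu$. For this vector, $Fe=\Gamma\mu$ and $\|e\|^2=\mu^T\Gamma\mu$, where $\Gamma=\sum_iF^i\Pi_{S^i}(F^i)^T$.

Finally, replace $\|w-o\|_1$ by $\sum_i\mathbf 1^T\omega^i$, with new local variables satisfying $\pm(w^i-o^i)\le\omega^i\le\bar\omega^i\mathbf 1$. Here $\bar\omega^i$ is the largest value of $\|w^i-o^i\|_\infty$ at a vertex of the local polytope. This gives at most $c+3d_i\le4c-1$ local inequalities. The same device handles (8).

### B. Convergence Results

*Theorem 1:* Suppose Assumptions 1–4 hold, and implement Algorithm 1 as in Section IV. For every state, the following statements hold.

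a) If Problem 1 is infeasible, all subsystems learn this. Otherwise, subsystem $i$ obtains its exact optimal sequence $\boldsymbol u^{i*}$, and all subsystems obtain the same exact solution $\lambda^*$ of Problem 2.

b) This takes
$$O\big(B\,M^6c^9q^4L^5\big)$$
rounds, where $L=c+\log_2(Mq)$.

c) A packet holds at most $q$ real numbers and a header of $O(L)$ bits. Each subsystem stores $O(q^4L^4)$ numbers and performs at most $(2^cqL)^{O(q+c^2)}$ operations per round.

*Remark 1:* Compared with [2, Th. 1], no Slater condition, step size, or out-degree is needed, and $B$ need not be known. No rank condition, strict complementarity, or uniqueness of the multiplier is assumed either. In exchange, the algorithm uses labels and much more local computation. The theorem counts real numbers and makes no claim about bit lengths or rounding errors. The memory bound is essential to its content: if one subsystem could store all $M$ local problems, it would be faster to relay the data there.

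The proof uses four lemmas. The first is proved in Section IV.

*Lemma 2:* Under Assumptions 3 and 4, the network can solve Problem 3 exactly, or detect its infeasibility, in $O(BM^2n^2q^4L^4)$ rounds and within the resources of Theorem 1c). If $\chi^i=0$ for all $i$, $\Gamma=0$, and the optimal value $\nu$ is finite, it also obtains $\lambda\ge0$ with
$$\sum_i\langle\gamma^i,z^i\rangle+\lambda^T\Big(\sum_i\tilde F^iz^i-\tilde b\Big)\ge\nu\qquad\forall z\in\prod_i\mathcal P^i.$$
Entrywise sums and maxima of local arrays of size $O(q^2)$ can be computed within the same bounds.

*Lemma 3:* For $v\in\mathcal F$, the pair $(v',r')=\mathrm{Refine}(v)$ satisfies $v'\in\mathcal F$ and
$$\delta(v')\le r'\le\frac{\delta(v)}{2\Theta}. \tag{12}$$

*Proof:* The objective in (8) is at least $J(z)-J(v)$. Hence $G(v)\le J(v)-J(v^+)\le\delta(v)^2/2$. The total dimension is at most $n$, so $\|\cdot\|_1^2\le n\|\cdot\|^2$. Substituting $z=v+(v^*-v)/n$ in (8) then gives $G(v)\ge\delta(v)^2/(2n)$. Therefore
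$$\delta(v^+)^2\le(1-1/n)\delta(v)^2,\qquad\delta(v)\le\sqrt{2nG(v)}\le\sqrt n\,\delta(v).$$
The claim follows because $(1-1/n)^{K_0/2}\le1/(2n\Theta)$. ■

*Lemma 4:* Let $S^i$ be a representative of $\mathcal C^i\ne\emptyset$, and let $|\cdot|$ be any seminorm. At least a fraction $1/(\Delta(\Delta+1))$ of the sets $S\in\mathcal C^i$ satisfy $|\phi_S|\ge|\phi_{S^i}|/\Delta$.

*Proof:* The matrices $\Pi_S$ are symmetric, so the $\phi_S$ lie in a space of dimension $(d_i+1)(d_i+2)/2\le\Delta$. Any $\Delta+1$ of them satisfy a nontrivial linear relation. The one with the coefficient of largest modulus is covered by the others. By symmetry, the first entry is covered by the rest in at least a fraction $1/(\Delta+1)$ of the tuples in $(\mathcal C^i)^{\Delta+1}$. Thus $S^i$ is covered by at least that fraction of $(\mathcal C^i)^\Delta$.

By the triangle inequality, every tuple covering $S^i$ has an entry $S$ with $|\phi_S|\ge|\phi_{S^i}|/\Delta$. A union bound over the $\Delta$ positions gives the claim. ■

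The next lemma supplies a suitable candidate in each dimension.

*Lemma 5:* Fix $i$ and write $d=d_i$. There are sets $S_0,\dots,S_d\subseteq\mathcal I^i$ with $\dim\mathcal A_{S_k}=k$, and numbers $a_1,\dots,a_d\ge0$, such that for $1\le k\le d$
$$a_k\sigma_j(S_k)\le s_j(v^*)\ \ \forall j\in\mathcal I^i,\qquad\operatorname{dist}(v^{*i},\mathcal A_{S_{k-1}})\le2^da_k. \tag{13}$$

*Proof:* Start with $S_d=\emptyset$. Given $S_k$ with $k\ge1$, some $\sigma_j(S_k)$ is positive, because $\mathcal V^i$ is nonempty and bounded. Let $a_k$ be the minimum of $s_j(v^*)/\sigma_j(S_k)$ over these $j$, attained at $j_k$. Put $S_{k-1}=S_k\cup\{j_k\}$. Since $s_{j_k}$ is not constant on $\mathcal A_{S_k}$, the set $\mathcal A_{S_{k-1}}$ is nonempty and has dimension $k-1$. The first part of (13) holds by construction. Also $a_1\ge\dots\ge a_d$, because $\sigma_j(S_{k-1})\le\sigma_j(S_k)$.

Let $z_d=v^{*i}$, and let $z_{k-1}$ be the projection of $z_k$ onto $\mathcal A_{S_{k-1}}$. We claim that $|s_j(z_k)|\le2^{d-k}s_j(v^*)$ for all $j\in\mathcal I^i$. This is true for $k=d$. If it holds for $k$, then
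$$\|z_{k-1}-z_k\|=|s_{j_k}(z_k)|/\sigma_{j_k}(S_k)\le2^{d-k}a_k.$$
This step is parallel to $\mathcal A_{S_k}$. It therefore changes $s_j$ by at most $2^{d-k}a_k\sigma_j(S_k)\le2^{d-k}s_j(v^*)$, which proves the claim for $k-1$. Summing the steps gives $\|z_{k-1}-v^{*i}\|\le\sum_{l=k}^d2^{d-l}a_l\le2^da_k$. ■

### C. Proof of Theorem 1

*Proof:* Infeasibility is detected in line 1, so assume $\mathcal F\ne\emptyset$. Call one execution of lines 4–8 a *phase*.

*Step 1: Invariants.* By Lemma 3, each phase starts with $v\in\mathcal F$ and $\delta(v)\le r$, and it divides $r$ by at least $2\Theta$. Hence $\rho^i\ge r$ throughout. Convexity gives $\langle v,v^*-v\rangle\le J(v^*)-J(v)\le0$. Together with Lemma 1a), this shows $v^*\in\mathcal T(v,r)$. Thus $\beta_j\ge s_j(v^*)$ throughout.

*Step 2: The level $k^i$ never exceeds $d_i$.* Take $S_k$ and $a_k$ from Lemma 5. We show by induction that $k^i\le d_i$, and that $\Lambda\rho^i\le a_{k^i}$ whenever $k^i\ge1$.

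Suppose this holds at level $k=k^i$ and $\mathcal C^i$ is found empty. The set $S_k$ satisfies the second condition in (10). For $k\ge1$ this follows from (13) and Step 1, and for $k=0$ it holds because $\sigma_j(S_0)=0$. So $S_k$ violates the third condition. This forces $k<d_i$, and
$$2^{d_i}a_{k+1}\ge\operatorname{dist}(v^{*i},\mathcal A_{S_k})>(\kappa-1)r=2^c\Lambda r.$$
The new radius $\rho^i=r$ therefore satisfies $\Lambda\rho^i\le a_{k+1}$.

*Step 3: Candidate sets are nested within a level.* Consider two consecutive phases. Let $v,r,\beta_j,\mathcal C^i$ be the values at line 6 of the first, and let $\hat v$ be the point after its line 7. Let $v',r',\beta_j',\tilde{\mathcal C}^i$ be the values just after line 4 of the second, before any level changes. Then
$$0<\Theta r'\le\delta(\hat v)/2\le r/2. \tag{14}$$
We have $\beta_j'\le\beta_j$. If $\operatorname{dist}(v'^i,\mathcal A_S)\le\kappa r'$, then $\operatorname{dist}(v^i,\mathcal A_S)\le\kappa r'+r'+r\le\kappa r$, since $r'\le r/2$ and $\kappa\ge3$. Hence $\tilde{\mathcal C}^i\subseteq\mathcal C^i$.

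*Step 4: Some candidate set shrinks.* We claim that, for some $i$,
$$|\tilde{\mathcal C}^i|\le\Big(1-\frac1{\Delta(\Delta+1)}\Big)|\mathcal C^i|. \tag{15}$$
Suppose not. Both $\sigma_j(S)$ and $\operatorname{dist}(v'^i,\mathcal A_S)=\|1\cdot v'^i-\Pi_Sv'^i-o_S\|$ are seminorms of $\phi_S$. It follows that, for all $i$ and all $j\in\mathcal I^i$,
$$\Lambda\rho^i\sigma_j(S^i)\le\Delta\beta_j',\qquad\operatorname{dist}(v'^i,\mathcal A_{S^i})\le\Delta\kappa r'. \tag{16}$$
Indeed, if one of these failed, the sets given by Lemma 4 would all lie outside $\tilde{\mathcal C}^i$, and (15) would hold.

Choose a maximizer of $s_j$ over $\mathcal T(v',r')$ for each $j\in\mathcal I$, and let $z^\circ\in\mathcal T(v',r')$ be their average. All slacks are nonnegative on $\mathcal F$, so (16) gives
$$s_j(z^\circ)\ge\beta_j'/n\ge5\rho^i\sigma_j(S^i)\ge5r\sigma_j(S^i).$$
By (9),
$$\delta(z^\circ)^2=\delta(v')^2+2\langle v',z^\circ-v'\rangle+\|z^\circ-v'\|^2\le(1+n)r'^2\le n^2r'^2.$$
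Thus $\|z^\circ-v\|\le nr'+r\le2r$. For every $z$ and $j\in\mathcal I^i$, we also have
$$\big|s_j(z)-s_j(z-\Pi(z-v))\big|\le\sigma_j(S^i)\,\|\Pi(z-v)\|. \tag{17}$$
It follows that $z^\circ$ is feasible for the jump problem of the first phase. Moreover, by (9) and (16),
$$\|z^\circ-\Pi z^\circ-o\|_1\le M\sqrt c\,(\sqrt c+\Delta\kappa)r'\le2n\Delta\kappa r'.$$
Consequently,
$$2\big(\hat J(z^\circ)-J(v^*)\big)\le n^2r'^2+(2n\Delta\kappa r')^2\le(\Theta r')^2. \tag{18}$$

Let $\hat z$ be the solution of (11) returned in line 7, and let $z$ lie on the segment from $z^\circ$ to $\hat z$. Then $z$ is feasible for (11), and $J(z)\le\hat J(z)\le\hat J(z^\circ)$ by convexity.

If $\|\Pi(z-v)\|\le3r$, then $z\in\mathcal F$ by (17). In that case (18) and (14) give $\delta(z)\le\Theta r'\le r/2$, so $\|z-v\|\le3r/2$. The continuous function $\|\Pi(z-v)\|$ therefore takes no value in $(3r/2,3r]$ on the segment. It is at most $2r$ at $z^\circ$, so it is at most $3r/2$ on the whole segment.

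Hence $\hat z\in\mathcal F$ and $\delta(\hat z)\le\Theta r'$. Line 7 now ensures $\delta(\hat v)\le\delta(\hat z)\le\Theta r'$, which contradicts (14). This proves (15).

*Step 5: Counting.* A level starts with at most $2^c$ candidates and is left as soon as none remains. By Step 3, event (15) occurs at most $1+c\Delta(\Delta+1)\ln2\le c^5$ times for a given subsystem and level. By Step 2, each subsystem has at most $c$ levels. So there are at most $Mc^6+1$ phases.

On leaving the loop, $r=0$ and hence $v=v^*$. The linear program in line 9 has value $\langle v^*,v^*\rangle$. By Lemmas 2 and 1b), its multiplier solves Problem 2. This proves a).

Each phase solves at most $n+K_0+2=O(nL)$ instances of Problem 3, with $O(1)$ additional sums or maxima per instance. Multiplying by the bound in Lemma 2 and using $n=Mc$ gives b).

The work outside Lemma 2 is dominated by the choice of representatives. A subsystem runs through at most $2^{c(\Delta+1)}$ tuples of index sets. For each, it checks (10) and tests a linear system in $\Delta$ bounded variables by enumerating basic solutions. This needs $O(c^4)$ numbers and $2^{O(c^3)}$ operations, which proves c). ■

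## IV. Algorithm Implementation

This section proves Lemma 2 and states the resulting controller.

### A. Communication Protocol

Every packet carries a sequence number and an addressee. Each subsystem keeps the packet with the largest sequence number it has seen, and sends it in every round. Subsystem 1 creates the first packet. After that, only the addressee of a packet may create the next one, and it does so once.

Until a packet reaches its addressee, no newer packet exists. The set of its holders therefore grows in each window of Assumption 3. Any $MB$ consecutive rounds contain at least $M-1$ complete windows, so each packet is delivered within $MB$ rounds. A long message is sent by alternating data packets and acknowledgments.

Arrange the labels in a binary tree with root 1, in which the parent of $i\ge2$ is $\lfloor i/2\rfloor$. The tree is unrelated to the physical links. A *sweep* is a depth-first traversal that passes instructions down the tree and combines results on the way up. If $O(qK)$ numbers cross each tree edge, a sweep takes $O(BM^2K)$ rounds. Broadcasts, sums, and maxima take $O(1)$ sweeps, and the root directs the flow of all algorithms.

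*Remark 2:* The sequence of packets does not depend on the graphs. Parts a) and c) of Theorem 1 therefore remain true, with finite termination, if one only assumes that $\bigcup_{\tau\ge\tau_0}\mathcal E(\tau)$ is strongly connected for every $\tau_0$.

### B. Master Problem

For Problem 3, put $T^iz:=(\langle\gamma^i,z\rangle,\langle\chi^i,z\rangle,\tilde F^iz)\in\mathbb R^D$, where $D\le q+3$. For $y=(y_1,y_2,y_3)$ partitioned in the same way, define
$$h(y):=y_1+\tfrac12y_2^2+\min\{\tfrac12\mu^T\Gamma\mu:\ y_3+\Gamma\mu\le\tilde b\},$$
with $\min\emptyset=\infty$. This function is convex, and its domain is a nonempty polyhedron. For a nonempty finite set or polytope $\mathcal R$, let $\operatorname{val}(\mathcal R)$ be the minimum of $h$ over $\operatorname{conv}\mathcal R$. Problem 3 amounts to minimizing $h$ over $\mathcal Y:=\sum_iT^i\mathcal P^i$.

For finite $\nu$, let $\mathcal L(\nu)$ be the set of affine functions $\ell$ with $\ell\le h-\nu$. Let $\mathcal L(\infty)$ be the set of those with $\ell\le-1$ on $\operatorname{dom}h$. These sets are closed and convex, and
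$$\ell\in\mathcal L(\nu)\ \text{ and }\ \ell\ge0\text{ on }\mathcal R\quad\Longrightarrow\quad\operatorname{val}(\mathcal R)\ge\nu. \tag{19}$$
Some member of $\mathcal L(\operatorname{val}(\mathcal R))$ is nonnegative on $\mathcal R$. If the value is finite, this is strong duality for convex quadratic programs. Otherwise, it is strict separation of disjoint polyhedra. Let $\ell_{\mathcal R}$ be the unique such member of least norm.

The admissible functions form an explicit polyhedron. If the value is finite and $(\hat y,\hat\mu)$ is optimal, the Karush–Kuhn–Tucker conditions show that they are the functions $\ell$, nonnegative on $\mathcal R$, with
$$\ell(\hat y)=0,\quad\nabla\ell=(1,\hat y_2,\lambda),\quad\lambda\ge0,\quad\Gamma(\hat\mu+\lambda)=0,\quad\lambda^T(\hat y_3+\Gamma\hat\mu-\tilde b)=0. \tag{20}$$
If the value is infinite, (20) is replaced by $\nabla\ell=(0,0,\lambda)$, $\lambda\ge0$, $\Gamma\lambda=0$, and $\ell(0,0,\tilde b)\le-1$.

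For finite $\mathcal R$, one can therefore compute $\operatorname{val}(\mathcal R)$ and $\ell_{\mathcal R}$ by enumerating subsets of at most $D+1$ points and active sets. This takes $(q|\mathcal R|+2)^{O(q)}$ operations and $O(q^2)$ extra storage.

*Lemma 6:* Suppose each subsystem can enumerate a nonempty list of at most $2^{4c}$ points of $\mathbb R^D$, called columns. In $O(BM^2q^4L^4)$ rounds, the root can obtain a list $\mathcal R$ of $O(q^3L^3)$ columns such that $\ell_{\mathcal R}$ is nonnegative at every column. Each subsystem stores $O(q^4L^3)$ additional numbers.

*Proof:* Let $\mathcal K$ be the list of all columns, and put $D_0=2(D+1)$.

We first consider arbitrary positive weights on $\mathcal K$, with total $W$. We show that one sweep yields a list $\mathcal R$ such that, for every affine $\ell$,
$$\ell\ge0\text{ on }\mathcal R\quad\Longrightarrow\quad\text{the columns with }\ell<0\text{ weigh at most }W/(2D_0). \tag{21}$$
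Let $H\le1+\log_2M$ be the number of layers of the tree, and let $\theta=1/(2D_0H)$. Each subsystem will send a list of $K$ weighted columns to its parent. Subsystem $i$ merges its own columns with the lists of its children. This gives at most $N_0=2^{4c}+2K$ points, with total weight $W_i$ and normalized weights $\pi$.

Any subset of these points cut out by $\{\ell<0\}$ is also cut out by the least-norm affine function that is at most $-1$ on the subset and nonnegative off it. That function is the least-norm solution of at most $D+1$ equations of the form $\ell(y)=-1$ or $\ell(y)=0$. So one can enumerate a list $\mathcal H$ of at most $(2N_0+1)^{D+1}$ sets that includes all such subsets.

Choose points $y_1,\dots,y_K$ successively, taking $y_k$ to minimize
$$\sum_{E\in\mathcal H}\exp\Big(\theta\sum_{l\le k}\big(\pi(E)-1_E(y_l)\big)\Big).$$
By Hoeffding's lemma, drawing $y_k$ from $\pi$ would multiply this sum by at most $e^{\theta^2/8}$ in expectation. The minimizing choice does at least as well. Hence, for every $E\in\mathcal H$,
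$$\pi(E)-\frac1K\sum_{l\le K}1_E(y_l)\le\frac{\ln|\mathcal H|}{\theta K}+\frac\theta8\le\theta,$$
provided that $K\ge2\theta^{-2}(D+1)\ln(2N_0+1)$. This holds for some $K=O(q^3L^3)$.

Give each $y_l$ the weight $W_i/K$, and keep with it its owner's label and its position in the owner's list. The total weight is preserved, and every set $\{\ell<0\}$ loses at most $\theta W_i$. The numbers $W_i$ sum to at most $W$ on each layer. The total loss up to the root's list $\mathcal R$ is thus at most $H\theta W=W/(2D_0)$. This proves (21).

Now start from unit weights and repeat the following. Form $\mathcal R$ and broadcast $\ell_{\mathcal R}$. Stop if it is nonnegative on $\mathcal K$. Otherwise, double the weight of each column at which it is negative. The weights are recomputed from the stored functions when needed.

To bound the number of repetitions, let $\nu=\operatorname{val}(\mathcal K)$. By Carathéodory's theorem, some set $\mathcal B_1$ of at most $D+1$ columns has value $\nu$. If $\nu=\infty$, any single column will do. The convex set $\{\ell\in\mathcal L(\nu):\|\ell\|<\|\ell_{\mathcal K}\|\}$ and the halfspaces $\{\ell:\ell(y)\ge0\}$, $y\in\mathcal K$, have empty intersection in $\mathbb R^{D+1}$. The halfspaces all contain $0$. By Helly's theorem, the intersection stays empty when only a set $\mathcal B_2$ of at most $D+1$ columns is kept.

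Suppose $\ell_{\mathcal R}\ge0$ on $\mathcal B_1\cup\mathcal B_2$. By (19), $\nu=\operatorname{val}(\mathcal B_1)\ge\operatorname{val}(\mathcal R)\ge\nu$. The choice of $\mathcal B_2$ then gives $\|\ell_{\mathcal R}\|\ge\|\ell_{\mathcal K}\|$. Since $\ell_{\mathcal K}$ is admissible for $\mathcal R$, uniqueness yields $\ell_{\mathcal R}=\ell_{\mathcal K}$, and the procedure stops.

Every unsuccessful repetition therefore doubles the weight of one of at most $D_0$ fixed columns. After $k$ such repetitions, (21) gives
$$2^{k/D_0}\le W\le M2^{4c}e^{k/(2D_0)}.$$
Since $\ln2>1/2$, we get $k=O(qL)$. Each repetition takes $O(BM^2K)$ rounds, and the stored lists and functions take $O(qK+qk)$ numbers. ■

### C. Distributed Solution of Problem 3

Let $V^i$ list the vertices of $\mathcal P^i$, with one entry for each subset of the inequalities that determines a vertex when made tight. This list has at most $2^{4c}$ entries and can be generated one entry at a time. If some $V^i$ is empty, Problem 3 is infeasible. Assume otherwise, and put $\alpha:=1/(16n)$.

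The next lemma constructs the trimmed mean. The ordinary mean does not suffice, because a remote vertex of tiny weight can determine it.

*Lemma 7:* For any probability distribution on $V^i$, with expectation $\mathbb E$, subsystem $i$ can compute a point $\bar z^i\in\mathcal P^i$ with the following property. Every affine $\varphi$ with $\varphi\ge0$ on $\mathcal P^i$ and $\varphi(\bar z^i)\le\alpha$ satisfies
$$\mathbb E\,e^{-\varphi}\le\exp\Big(-\varphi(\bar z^i)+\frac\alpha{2M}\Big). \tag{22}$$

*Proof:* Write the inequalities of $\mathcal P^i$ as $\tilde s_j\ge0$, and include $\tilde s_0\equiv1$. There are at most $4c$ such functions. With the convention $\infty\cdot0=0$, define
$$\xi_j:=\sup\{\xi\ge0:\mathbb E\min(1,\xi\tilde s_j)\le2\alpha\},\qquad\vartheta:=\exp\Big(-\sum_j\xi_j\tilde s_j\Big),\qquad\bar z^i:=\frac{\mathbb E[\vartheta z]}{\mathbb E\vartheta}.$$
The expectation defining $\xi_j$ is piecewise linear in $\xi$, so $\xi_j$ is found by scanning its breakpoints. We have $\mathbb E\min(1,\xi_j\tilde s_j)\le2\alpha$, also when $\xi_j=\infty$. Since $1-\vartheta\le\sum_j\min(1,\xi_j\tilde s_j)$, it follows that
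$$\mathbb E\vartheta\ge1-8c\alpha=1-\frac1{2M}.$$

By Farkas' lemma, $\varphi=\sum_j\zeta_j\tilde s_j$ on $\mathcal P^i$ for some $\zeta_j\ge0$. If $\zeta_j>\xi_j$ for some $j$, the inequality $1-e^{-x}\ge\frac12\min(1,x)$, $x\ge0$, gives
$$\mathbb E(1-e^{-\varphi})\ge\tfrac12\mathbb E\min(1,\zeta_j\tilde s_j)>\alpha\ge\varphi(\bar z^i).$$
Otherwise $\vartheta\le e^{-\varphi}$, and $xe^{-x}\le1-e^{-x}$ gives
$$\Big(1-\frac1{2M}\Big)\varphi(\bar z^i)\le\mathbb E[\vartheta\varphi]\le\mathbb E[\varphi e^{-\varphi}]\le\mathbb E(1-e^{-\varphi}).$$
In both cases $\mathbb E\,e^{-\varphi}\le1-\varphi(\bar z^i)+\alpha/(2M)$, which implies (22). ■

---

**Algorithm 2: Trimmed-Mean Decomposition Algorithm.**

1. Let $\Phi$ be the zero affine function on $\mathbb R^D$. Repeat lines 2–6 at most $90n^2$ times.
2. Subsystem $i$ gives each $z\in V^i$ a probability proportional to $e^{-\Phi(T^iz)}$ and computes $\bar z^i$ from Lemma 7. The network computes $\bar y=\sum_iT^i\bar z^i$.
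3. Apply Lemma 6 to the columns $\bar y+T^i(z-\bar z^i)$, $z\in V^i$, $i\in\mathbb Z^M$. Put $\ell=\ell_{\mathcal R}$ and $\nu=\operatorname{val}(\mathcal R)$.
4. Compute $\psi^i=\ell(T^i\bar z^i)-\min_{z\in V^i}\ell(T^iz)$ and $\psi=\max_i\psi^i$.
5. If $\psi=0$, stop. Return a minimizer of $h$ over $\operatorname{conv}\mathcal R$, or report infeasibility if $\nu=\infty$.
6. Set $\Phi\leftarrow\Phi+(\alpha/\psi)\ell$.
7. If the loop ends without stopping, report infeasibility.

---

*Proof of Lemma 2:* All columns lie in $\mathcal Y$, so $\nu\ge\operatorname{val}(\mathcal Y)$. The minimum of $\ell$ over the columns of subsystem $i$ is $\ell(\bar y)-\psi^i$. Hence
$$\ell(\bar y)\ge\psi\ge0,\qquad\min_{\mathcal Y}\ell=\ell(\bar y)-\sum_i\psi^i. \tag{23}$$

Suppose the algorithm stops in line 5. Then $\ell\ge0$ on $\mathcal Y$, and (19) gives $\nu=\operatorname{val}(\mathcal Y)$. If $\nu$ is finite, the root writes its minimizer $\hat y$ as a convex combination of at most $D+1$ columns. It broadcasts their identifiers, their coefficients $\theta_l$, and $\hat\mu$. Subsystem $i$ sets
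$$z^i=\bar z^i+\sum_l\theta_l(z_l-\bar z^i),$$
where the sum runs over its own columns among these and $z_l$ is the corresponding vertex. Then $z^i\in\mathcal P^i$ and $\sum_iT^iz^i=\hat y$, so $(z,\hat\mu)$ solves Problem 3. In the linear case, (20) reads $\ell(y)=y_1-\nu+\lambda^T(y_3-\tilde b)$. Its nonnegativity on $\mathcal Y$ is the claimed multiplier inequality.

It remains to show that the algorithm stops in line 5 whenever Problem 3 is feasible. Let $y^*$ minimize $h$ over $\mathcal Y$. Every function $\ell$ from line 3 has $\ell(y^*)\le0$, because $\ell\in\mathcal L(\nu)$ and $h(y^*)\le\nu$. Thus $\Phi(y^*)\le0$ throughout. Define
$$Z(\Phi):=\sum_{z\in V^1\times\dots\times V^M}\exp\Big(-\Phi\Big(\sum_iT^iz^i\Big)\Big).$$
The point $y^*$ is a convex combination of the arguments of $\Phi$ in this sum, so at least one term is at least $1$. Hence $Z(\Phi)\ge1$ always, while $Z(0)\le2^{4n}$.

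Consider an iteration with $\psi>0$, and put
$$\varphi^i(z):=\frac\alpha\psi\Big(\ell(T^iz)-\min_{z'\in V^i}\ell(T^iz')\Big).$$
This function is nonnegative on $\mathcal P^i$, and $\varphi^i(\bar z^i)=\alpha\psi^i/\psi\le\alpha$. Since $\Phi$ is affine, the normalized terms of $Z(\Phi)$ form the product of the distributions in line 2. By (22) and (23),
$$\frac{Z(\Phi+(\alpha/\psi)\ell)}{Z(\Phi)}=e^{-\alpha\ell(\bar y)/\psi}\prod_{i=1}^Me^{\varphi^i(\bar z^i)}\,\mathbb E\,e^{-\varphi^i}\le e^{-\alpha}e^{\alpha/2}=e^{-1/(32n)}.$$
There are therefore at most $128n^2\ln2<89n^2$ such iterations. So the algorithm stops in time, and line 7 is reached only for infeasible problems.

Each iteration uses Lemma 6 once and $O(1)$ further short sweeps, which gives the round bound. Vertices, probabilities, and columns are regenerated from the local data, $\Phi$, $\bar y$, and $\bar z^i$. This adds $O(c^2+qc+q^2)$ numbers to the storage in Lemma 6. Every local task is an enumeration of vertices, breakpoints, or $O(q)$-tuples of points and constraints, so it costs $(2^cqL)^{O(q)}$ operations. ■

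### D. DMPC Algorithm

At each sampling instant, the subsystems measure their states, run Algorithm 1, and apply the first inputs of the returned sequences. Packets are tagged with the sampling instant, and a subsystem keeps relaying them after receiving its own output. As is usual for iterative DMPC, the computation is taken to be complete before the input is applied. By Theorem 1, one budget of rounds suffices for all states and all sampling instants.

## V. Feasibility and Stability Analysis

Since the solution is exact, the standard argument for centralized MPC [20] applies with no accuracy parameters. We include it for completeness.

*Theorem 2:* Suppose Assumptions 1–4 hold and Problem 1, with terminal sets satisfying (4), is feasible at $t=0$. The value $\epsilon=0$ is allowed. Under the DMPC algorithm, 1) Problem 1 is feasible and (2) holds for all $t$; 2) the closed loop coincides with that of centralized MPC, and the origin is exponentially stable on the feasible set.

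*Proof:* 1) Shift each optimal sequence by one step and append $K^ix^i_N$. The blocks of $b(\epsilon)$ are nonincreasing in $l$, so the shifted part satisfies the constraints. The appended step satisfies them by (4). The constraints for $l=0$ imply (2).

2) The inputs equal the centralized ones by Theorem 1. Let $V(x)$ be the optimal value of Problem 1. The shifted sequence and the Riccati equation give
$$V(x(t+1))\le V(x(t))-c_1\|x(t)\|^2,$$
where $c_1>0$ is the smallest eigenvalue of the matrices $Q^i$. Also $V(x)\ge c_1\|x\|^2$.

On the neighborhood $\prod_i\mathcal X_t^i$ of the origin, the linear feedback is feasible, so $V(x)\le\sum_i\|x^i\|_{P^i}^2$ there. Since $V$ is bounded on the feasible set, $V(x)\le c_2\|x\|^2$ holds on all of it for some $c_2>c_1$. Therefore
$$\|x(t)\|^2\le\frac{c_2}{c_1}\Big(1-\frac{c_1}{c_2}\Big)^t\|x(0)\|^2.\qquad■$$

## VI. Example

The following instance illustrates the dependence on the data that Theorem 1 removes. Take two subsystems $x^i(t+1)=x^i(t)+u^i(t)$ on the complete graph, with $\mathcal X^i=\mathcal U^i=[-2,2]$ and the global constraint $-u^1-u^2\le1$. Let $N=1$, $\epsilon=0$, $Q^i=\omega$, and $R^i=2\omega$, where $\omega\ge25$. Then $P^i=2\omega$ and $K^i=-1/2$, and $\mathcal X_t^i=[-1,1]$ satisfies (4).

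At $x^1=x^2=5/4$, the local minimizer for $0\le\lambda\le\omega$ is $u^i=(\lambda/\omega-5)/8$. Thus $u^{i*}=-1/2$ and $\lambda^*=\omega$.

Run the PSDG algorithm with the step size $50/k$ used in [2]. Both subsystems hold the same multiplier $\lambda^k$, and the relative error $\eta_k=1-\lambda^k/\omega$ obeys
$$\eta_1=1,\qquad\eta_{k+1}=\Big(1-\frac{25}{2\omega k}\Big)\eta_k.$$
The global constraint is violated by $\eta_k/4>0$ at every iteration. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $\eta_k\ge(ek)^{-25/\omega}$. Halving the violation therefore takes at least $2^{\omega/25}/e$ iterations.

This slowdown can be avoided by tuning the step size to $\omega$. Algorithm 1 needs no such tuning, and returns $u^{i*}$ and $\lambda^*$ exactly within a number of rounds that does not depend on $\omega$.

## VII. Conclusion

For labeled subsystems with exact real computation, the globally constrained DMPC problem can be solved exactly over $B$-strongly connected directed graphs. The number of rounds is polynomial in the dimensions and independent of the data, and the local memory is polylogarithmic in the number of subsystems. The resulting controller reproduces centralized MPC without constraint tightening. It remains open whether the local work can be made polynomial under the same memory bound, and how far the degree of the round bound can be lowered.
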